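\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Rem}{\mathbf{R}}
\newcommand{\lap}{\mathbf{L}}
\newcommand{\x}{\mathbf{x}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A Short Proof of the Interpretable Stability Bound\\ for Spectral Graph Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral graph filters are built from a graph that is seldom known exactly, so it matters how they respond when edges are deleted or added. Kenlay, Thanou and Dong bounded the resulting change in the normalised Laplacian by node degrees and by the number of edits at each node. Their proof rests on a lemma that is established by solving a constrained maximisation problem in two variables. In this paper, we prove the same theorem, with the same constants, in a few lines and without auxiliary lemmas. The maximisation is replaced by the fact that the geometric mean of two positive numbers lies between them. The argument also covers weighted graphs, isolated nodes and arbitrary changes of degree.
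\end{abstract}

\section{Introduction}
\label{sec:introduction}
Many methods for processing data on a network apply a function of the graph Laplacian to a signal on the nodes. Such spectral graph filters are basic operations in graph signal processing \cite{shuman} and serve as layers in graph neural networks \cite{defferrard}. Since an observed network may have missing or spurious edges, one would like to know which edits have little effect on the output.

For many filters this reduces to bounding the operator norm of the change in the normalised Laplacian. The main theorem of Kenlay, Thanou and Dong \cite[Theorem~1]{ktd} does so in terms that can be read off the graph. It supports the conclusion that edits are harmless when they join nodes of high degree and are spread thinly across the network.

Almost all of the length of their proof is spent on the edges that are \emph{not} edited, whose Laplacian entries move because the degrees of their endpoints do. In the proof of \cite[Lemma~1]{ktd}, the change in such an entry is treated as a function of two real variables on a rectangle. The points of non-differentiability are set aside, partial derivatives exclude a maximum in the interior, the reasoning is repeated on the sides, and three further computations compare the four corners.

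In this work, we remove all of these steps. The relative change in an entry depends on a single number, the geometric mean of the degree ratios at the two endpoints, and the hypothesis of the theorem already confines that number to the required interval. Our main contribution is the resulting proof, given in full in Section~\ref{sec:proof}. As a second contribution, we observe that the same reasoning dispenses with three restrictions whose removal is proposed as future work in \cite{ktd}: that the graphs be unweighted, that no node be isolated, and that every degree stay below twice its original value.

\section{Related work}
\subsection{Stability of graph filters}
Levie, Isufi and Kutyniok \cite{levie} and Gama, Bruna and Ribeiro \cite{gama} control the change in a filter by the size of the perturbation of the underlying matrix. Kenlay, Thanou and Dong related this size to the structure of the graph, first for rewirings that preserve degrees \cite{rewiring} and then for general edits \cite{ktd}. These two papers are the closest to ours. The theorem is from \cite{ktd}, as is the plan of bounding each row according to deleted, added and remaining edges. What we change is the treatment of the remaining edges.

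Later studies ask different questions, concerning rewirings that preserve communities \cite{nguyen} or the expected change in output for a random signal \cite{zhang}. We know of no proof of the theorem other than the original one. Our comparisons and statement numbers refer to the arXiv text of \cite{ktd}.

\subsection{Perturbation of degree normalisation}
Working with ratios of degrees is a familiar device. Chung and Radcliffe \cite{chung} use the diagonal matrix of square roots of such ratios to compare the Laplacian of a random graph with that of its expectation. Lai and Mckenzie \cite[Appendix~A.2]{lai} combine Gershgorin's discs with an identity for the change in a reciprocal degree. They consider the random walk Laplacian, in which each entry involves only one degree. The geometric mean lets us handle the two degrees of the symmetric normalisation as if they were one. The eigenvector argument that ends our proof is the standard proof of Gershgorin's theorem \cite[Section~6.1]{horn}.

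\section{Preliminaries and problem formulation}
Let $\G$ and its perturbation $\G_p$ be simple undirected graphs on the same finite node set $\V$, neither having isolated nodes. The graph $\G$ has adjacency matrix $\A$, degrees $d_u$, diagonal degree matrix $\D$ and normalised Laplacian $\lap=\I-\D^{-1/2}\A\D^{-1/2}$. For $\G_p$ we write $\A'$, $d'_u$ and $\lap_p$. The error matrix $\E=\lap_p-\lap$ is symmetric, with entries
\begin{equation}
\label{eq:entries}
\E_{uv}=\frac{\A_{uv}}{\sqrt{d_ud_v}}-\frac{\A'_{uv}}{\sqrt{d'_ud'_v}}.
\end{equation}

We use the notation of \cite{ktd}. At a node $u$, the perturbation deletes $\Delta_u^-$ edges and adds $\Delta_u^+$ edges, so $d_u-\Delta_u^-$ of the original edges remain. With $\mathcal{N}_u$ and $\mathcal{N}'_u$ the sets of neighbours of $u$ in $\G$ and $\G_p$, put
\[
\delta_u=\min_{v\in\mathcal{N}_u}d_v,\qquad
\delta'_u=\min_{v\in\mathcal{N}'_u}d'_v,\qquad
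\alpha_u=\max_{v\in\mathcal{N}_u\cup\{u\}}\frac{\abs{d'_v-d_v}}{d_v}.
\]
The problem is to bound the operator norm $\norm{\E}_2$, called the error norm, by these local quantities.

\section{A short proof of the interpretable bound}
\subsection{Bounding the error norm}
\label{sec:proof}

\begin{thm}[Kenlay, Thanou and Dong]
\label{thm:main}
If $\alpha_u<1$ for every $u\in\V$, then
\begin{equation}
\label{eq:main}
\norm{\E}_2\le\max_{u\in\V}\left\{
\frac{\Delta_u^-}{\sqrt{d_u\delta_u}}
+\frac{\Delta_u^+}{\sqrt{d'_u\delta'_u}}
+\frac{\alpha_u}{1-\alpha_u}\cdot\frac{d_u-\Delta_u^-}{\sqrt{d_u\delta_u}}
\right\}.
\end{equation}
\end{thm}

\begin{proof}
Fix $u$ and let $uv$ be one of the $d_u-\Delta_u^-$ remaining edges at $u$. The ratios $d'_u/d_u$ and $d'_v/d_v$ lie in $[1-\alpha_u,1+\alpha_u]$, hence so does their geometric mean $t$. Since $\sqrt{d'_ud'_v}=t\sqrt{d_ud_v}$, Eq.~\eqref{eq:entries} gives
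\begin{equation}
\label{eq:remaining}
\abs{\E_{uv}}=\frac{\abs{t-1}}{t}\cdot\frac{1}{\sqrt{d_ud_v}}
\le\frac{\alpha_u}{1-\alpha_u}\cdot\frac{1}{\sqrt{d_u\delta_u}}.
\end{equation}
Also by Eq.~\eqref{eq:entries}, each of the $\Delta_u^-$ deleted edges has $\abs{\E_{uv}}\le1/\sqrt{d_u\delta_u}$, each of the $\Delta_u^+$ added edges has $\abs{\E_{uv}}\le1/\sqrt{d'_u\delta'_u}$, and the rest of row $u$ is zero. Thus $\sum_v\abs{\E_{uv}}$ is at most the expression in braces.

As $\E$ is symmetric, it has an eigenvector $\x$ with eigenvalue $\pm\norm{\E}_2$. Scale it so that $\x_u=1=\max_v\abs{\x_v}$ for some $u$. Then $\norm{\E}_2=\abs{(\E\x)_u}\le\sum_v\abs{\E_{uv}}$.
\end{proof}

This is the entire proof. The rest of the paper concerns consequences and extensions.

\subsection{Bounding filter output change}
A filter $g$ is called linearly stable with constant $C$ if $\norm{g(\lap)-g(\lap_p)}_2\le C\norm{\E}_2$ for all $\G$ and $\G_p$ \cite[Definition~1]{ktd}. For such a filter and any signal $\x\neq0$, the relative output distance $\norm{g(\lap)\x-g(\lap_p)\x}_2/\norm{\x}_2$ is therefore at most $C$ times the right-hand side of Eq.~\eqref{eq:main}, under the hypothesis of Theorem~\ref{thm:main}. This is the bound on filter output obtained in \cite{ktd}.

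\subsection{Bounding the error norm under arbitrary perturbation}
\label{sec:general}
The hypothesis $\alpha_u<1$ serves only to keep the denominator $t$ in Eq.~\eqref{eq:remaining} away from zero. If we divide the old degrees by the new ones instead, this denominator disappears.

For this subsection, let $\A$ and $\A'$ be any symmetric matrices with non-negative entries. Degrees are row sums, and neighbours are nodes joined by a positive weight. As in \cite{ktd}, the entry of $\D^{-1/2}$ at an isolated node is zero. Accordingly, any fraction with zero numerator is read as zero. Let $\Rem_{uv}=\min(\A_{uv},\A'_{uv})$ be the weight that remains on $uv$, and put
\[
\Delta_u^-=\sum_v(\A_{uv}-\Rem_{uv}),\qquad
\Delta_u^+=\sum_v(\A'_{uv}-\Rem_{uv}),\qquad
\beta_u=\max_{v:\,\Rem_{uv}>0}\ \max_{w\in\{u,v\}}\frac{\abs{d'_w-d_w}}{d'_w},
\]
with $\beta_u=0$ if no weight remains at $u$.

\begin{prop}
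\label{prop:general}
Every such pair of weighted graphs satisfies
\[
\norm{\E}_2\le\max_{u\in\V}\left\{
\frac{\Delta_u^-}{\sqrt{d_u\delta_u}}
+\frac{\Delta_u^+}{\sqrt{d'_u\delta'_u}}
+\beta_u\,\frac{d_u-\Delta_u^-}{\sqrt{d_u\delta_u}}
\right\}.
\]
\end{prop}

The proof is in Appendix~\ref{app:proofs}. In the setting of Theorem~\ref{thm:main}, each $w$ in the definition of $\beta_u$ satisfies $\abs{d'_w-d_w}\le\alpha_ud_w$ and $d'_w\ge(1-\alpha_u)d_w$. Hence $\beta_u\le\alpha_u/(1-\alpha_u)$, and Proposition~\ref{prop:general} contains the theorem.

\subsection{Interpretation of the proof}
Eq.~\eqref{eq:remaining} explains the factor $\alpha_u/(1-\alpha_u)$: its numerator bounds $\abs{t-1}$ from above and its denominator bounds $t$ from below. Both estimates are exact when the two endpoints lose a fraction $\alpha_u$ of their degree. This is the corner of the rectangle that the maximisation in \cite{ktd} eventually selects. The blow-up as $\alpha_u\to1$ is thus caused by loss of degree alone. If edges are only added, then $\beta_u<1$ however much the degrees grow.

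\section{How tight is the bound?}
The experiments of \cite{ktd} show that Eq.~\eqref{eq:main} is often loose on random graphs. Nevertheless, all the estimates in the proof can be exact at once.

\begin{prop}
\label{prop:tight}
For all integers $r\ge1$ and $k\ge a\ge0$ there are simple graphs $\G$ and $\G_p$, with $k$ deleted, $a$ added and $r$ remaining edges at every node, for which all $\alpha_u<1$ and Eq.~\eqref{eq:main} is an equality.
\end{prop}

The construction is in Appendix~\ref{app:proofs}. When $k>a>0$ all three terms in Eq.~\eqref{eq:main} are positive, so none of them can be multiplied by a constant smaller than one.

\section{Discussion}
We have shown that the stability bound of \cite{ktd} follows from a one-line estimate for each entry of the error matrix and a sum along a row. Expressing the perturbation through ratios of degrees makes the differentiation, the boundary analysis and the comparison of corners unnecessary, and it also extends the bound to arbitrary non-negative weights. Like the original proof, ours discards the signs of the entries. Proposition~\ref{prop:tight} shows that this can cost nothing. Finding structural conditions that force cancellation between entries is a possible route to sharper estimates for typical perturbations.

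\appendix
\section{Proofs of the additional results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Separating the remaining weight in Eq.~\eqref{eq:entries} gives
\[
\E_{uv}=\frac{\A_{uv}-\Rem_{uv}}{\sqrt{d_ud_v}}
-\frac{\A'_{uv}-\Rem_{uv}}{\sqrt{d'_ud'_v}}
+\frac{\Rem_{uv}}{\sqrt{d_ud_v}}\left(1-\sqrt{\frac{d_u}{d'_u}\cdot\frac{d_v}{d'_v}}\right),
\]
where the last term is omitted if $\Rem_{uv}=0$. If $\Rem_{uv}>0$, then $d_u/d'_u$ and $d_v/d'_v$ are positive and within $\beta_u$ of $1$. So is their geometric mean, and the bracket has modulus at most $\beta_u$. The first and third terms are non-zero only if $v\in\mathcal{N}_u$, in which case $d_v\ge\delta_u>0$. The second is non-zero only if $v\in\mathcal{N}'_u$, in which case $d'_v\ge\delta'_u>0$. Since $\sum_v\Rem_{uv}=d_u-\Delta_u^-$, summing over $v$ bounds $\sum_v\abs{\E_{uv}}$ by the expression in braces. The last paragraph of the proof of Theorem~\ref{thm:main} now applies unchanged.
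\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Choose a multiple $m$ of $k+1$ with $m\ge r+a$, and let $\V$ consist of two disjoint copies $X$ and $Y$ of $\mathbb{Z}/m\mathbb{Z}$. To form $\G$, partition each of $X$ and $Y$ into cliques on $k+1$ nodes, and join each $i\in X$ to $i+1,\dots,i+r\in Y$. To form $\G_p$, delete the clique edges and also join each $i\in X$ to the next $a$ nodes $i+r+1,\dots,i+r+a\in Y$.

The two graphs are regular, of degrees $d=r+k$ and $d'=r+a\le d$. Hence $\alpha_u=1-d'/d<1$, and the right-hand side of Eq.~\eqref{eq:main} is
\[
\frac{k}{d}+\frac{a}{d'}+\frac{d-d'}{d'}\cdot\frac{r}{d}=\frac{k-r}{d}+1.
\]
Let $\x$ equal $1$ on $X$ and $-1$ on $Y$. Then $\A\x=(k-r)\x$ and $\A'\x=-d'\x$, so $\E=\A/d-\A'/d'$ has the eigenvalue $(k-r)/d+1$. The upper bound is therefore attained.
\end{proof}

\end{document}
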